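# The cost of extrapolating the covariance of fragmented functional data with random loadings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well a covariance function of infinite rank can be recovered from data confined to a diagonal band. We work in a Gaussian factor model whose loading functions are independent draws from a continuous Gaussian process, and our statements refer to the resulting random covariance. If that process has infinite rank on every interval, the covariance is almost surely identified by any band, for any summable positive weights. For weights $r^{-\beta}$ with $\beta>1$, Brownian loadings integrated $\nu-1$ times, and a fixed number of noisy measurements per curve at random times, we prove that the optimal rate is
$$n^{-(2\nu-1)/(4\nu)}+n^{-(2\beta-1)/(4\beta+8\nu-2)}.$$
The first term is the optimal rate near the diagonal. The second is the cost of extrapolation. Its exponent does not depend on the length of the fragments, and it gets worse as the loadings get smoother. We also exhibit infinitely differentiable loadings for which no estimator attains any polynomial rate.

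**Keywords:** factor model, identification, incomplete functional data, linear predictability, van Trees inequality.

## 1 Introduction

We consider independent random curves $X_1,\ldots,X_n$ on $\mathcal I=[0,1]$, each measured only within a window of length $\delta<1$. The goal is to estimate their covariance function $K$ on $\mathcal S_0=\mathcal I\times\mathcal I$. No curve is seen at two times more than $\delta$ apart. Hence, in contrast with ordinary sparse functional data, part of $K$ must be extrapolated.

Delaigle, Hall, Huang and Kneip (2021), henceforth DHHK, connected this problem with linear prediction. Suppose that a pilot estimator converges at the rate $n^{-\kappa/2}$ on a neighbourhood $\mathcal S$ of the diagonal. Their Theorem 2a states that the same rate holds on $\mathcal S_0$ if the whole curve can be predicted exactly from each fragment. Their example is a process of finite rank. If prediction is possible only to arbitrary accuracy, their Theorem 2c gives consistency without a rate, and they note that convergence may then be slower. They verify the latter condition for analytic curves, and for eigenvalues that decay fast enough relative to the local conditioning of the eigenfunctions. This leaves open how common the condition is, and whether any estimator can preserve the rate of the pilot under it.

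In other work, Descary and Panaretos (2019) assumed finite rank and analytic eigenfunctions, and Zhang and Chen (2022) assumed approximately low rank. Lin, Wang and Zhong (2021) gave upper bounds within prescribed identifiable families. Waghmare and Panaretos (2022) characterised unique completion from a chain of squares, and estimated a canonical completion with an exponent that deteriorates with the number of squares. Bishop and Yu (2014) and Cai, Cai and Zhang (2016) treated related problems for matrices of exactly or approximately low rank. We know of no published matching bounds for the cost of extrapolating a covariance function of infinite rank.

We answer both questions for covariances drawn from an infinite factor model. There, predictability to arbitrary accuracy holds almost surely, even for nowhere differentiable curves. On the other hand, the conclusion of Theorem 2a of DHHK cannot be extended to the setting of their Theorem 2c, by their estimator or by any other. With weights $r^{-\beta}$, Brownian loadings integrated $\nu-1$ times and sparse noisy measurements, the optimal rate on $\mathcal S$ can be preserved on $\mathcal S_0$ if and only if
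$$\beta\ge 4\nu^2-2\nu+\tfrac12 .$$
The threshold is $5/2$ for Brownian loadings, and already $25/2$ after one integration.

We describe the model and an estimator in section 2. In section 3 we establish identifiability and find the exact exponent of stability of the completion. This gives a rate for the estimator of DHHK in our model. In section 4 we derive the optimal rates, which we illustrate in section 5. The proofs are in the appendix.

## 2 Model and methodology

### 2.1 Model and data

Let $f_1,f_2,\ldots$ be independent copies of a continuous centred Gaussian process $f$ on $\mathcal I$, and let $w_r>0$ satisfy $\sum_r w_r<\infty$. With independent standard normal scores $\xi_{ir}$, put
$$X_i(t)=\sum_{r\ge1}w_r^{1/2}\xi_{ir}f_r(t),\qquad K(s,t)=\sum_{r\ge1}w_rf_r(s)f_r(t).\tag{2.1}$$
The loadings $f_r$ are drawn once and are unknown. Given them, the $X_i$ are i.i.d. Gaussian curves with covariance $K$. Given its scores instead, $X_i$ is distributed as a multiple of $f$, so it is exactly as smooth as $f$. The $f_r$ are not orthogonal, and the $w_r$ are not the eigenvalues of $K$. Priors of a similar type are used by Bhattacharya and Dunson (2011) and Montagna et al. (2012).

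Our exact rates concern the case
$$w_r=r^{-\beta},\qquad f_r(t)=\int_0^t\frac{(t-u)^{\nu-1}}{(\nu-1)!}\,dW_r(u),\tag{2.2}$$
where $\beta>1$, $\nu\ge1$ is an integer and the $W_r$ are independent Brownian motions.

For a fixed $m\ge2$ we observe the times $T_{ij}$ and the values
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i\le n,\ j\le m,\tag{2.3}$$
where the $\varepsilon_{ij}$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The vectors $(T_{i1},\ldots,T_{im})$ are i.i.d. Loadings, scores, times and errors are mutually independent. For some $0<\delta_0\le\delta<1$ we assume that
$$\begin{aligned}
&\text{i) } |T_{ij}-T_{il}|\le\delta\text{ for all }j,l,\text{ and each }T_{ij}\text{ has a bounded density;}\\
&\text{ii) } (T_{i1},T_{i2})\text{ has a density }p_T\text{ bounded away from zero on }\{(s,t)\in\mathcal S_0:|s-t|\le\delta_0\}.
\end{aligned}\tag{2.4}$$

Unless we condition explicitly, probabilities and expectations include the draw of the loadings. Estimators may use $\sigma$, the weights, and the laws of $f$ and of the times.

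Fix $Q$ with $3/(Q+1)\le\delta_0$, and split $\mathcal I$ into consecutive intervals $J_0,\ldots,J_Q$ of equal length. Let
$$U_j=J_{j-1}\cup J_j,\qquad \mathcal S=\bigcup_{j=1}^Q U_j\times U_j .$$

### 2.2 Method for estimating the covariance away from the diagonal

Assume (2.2), and write $K(h,h')=\iint K(s,t)h(s)h'(t)\,ds\,dt$. If $h$ and $h'$ are supported in the same three consecutive $J_j$'s, we estimate $K(h,h')$ directly by
$$\hat K(h,h')=\text{average over } i \text{ of }\ \frac{Y_{i1}Y_{i2}\,h(T_{i1})h'(T_{i2})}{p_T(T_{i1},T_{i2})}.\tag{2.5}$$

To connect distant intervals, we use $N$ test functions on each interval between them. Let $\psi\ne0$ be smooth with compact support in $(0,1)$. Split $J_j$ into $N$ equal cells, and let $\psi_{jk}$ be $\psi$ moved affinely to the $k$th cell and normalised in $L_2$. For $a\in\mathbb R^N$ put
$$H_ja=(-1)^\nu N^{-1/2}\sum_{k=1}^Na_k\psi_{jk}^{(\nu)},\qquad \rho=N^{-\beta}.$$

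Divide the curves into three groups of nearly equal size. From the first group compute the matrices $\hat G_{jl}$, $|j-l|\le1$, defined by $a^T\hat G_{jl}b=\hat K(H_ja,H_lb)$. Let $\hat G_{jj}^+$ be the positive part of $(\hat G_{jj}+\hat G_{jj}^T)/2$, and set
$$B_{jj}=(\hat G_{jj}^++\rho I)^{-1},\qquad B_{i,j+1}=B_{ij}\,\hat G_{j,j+1}\,B_{j+1,j+1}\quad(i\le j).$$
For $h$ supported in $U_i$ and $h'$ supported in $U_j$, with $i\le j$, let $j'=\max(i,j-2)$ and define
$$\check K_N(h,h')=\hat u^TB_{ij'}\hat u'.\tag{2.6}$$
Here $a^T\hat u=\hat K(h,H_ia)$ is computed from the second group, and $a^T\hat u'=\hat K(H_{j'}a,h')$ from the third.

The product in (2.6) is a ridge version of the band completion of Dym and Gohberg (1981), which also underlies the canonical completion of Waghmare and Panaretos (2022). Our analysis shows that a single ridge parameter serves the whole chain, so that the exponent does not deteriorate from one interval to the next. We apply (2.5) and (2.6) to the coefficients of $K$ in a tensor product basis, with $N$ depending on the coefficient. The choices are given in section A.3.

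## 3 Identifiability

### 3.1 Almost sure predictability

Following Definition 3.1 of DHHK, a centred process $X$ is *linearly $(D,\epsilon)$-predictable* from an interval $J$ if there is a bounded measurable kernel $\ell_t(s)$ such that, for all $t\in\mathcal I$,
$$\int_J|\ell_t|\le D,\qquad \operatorname{Var}\Big\{X(t)-\int_J\ell_tX\Big\}\le\epsilon^2 .$$
In model (2.1) this variance is conditional on the loadings.

**Theorem 1.** *In model (2.1), suppose that the covariance of $f$ has infinite rank on every nondegenerate subinterval of $\mathcal I$. Then, almost surely:*

*a) For every such subinterval $J$ and every $\epsilon>0$, the process is linearly $(D,\epsilon)$-predictable from $J$ for some $D<\infty$.*

*b) Every covariance function that agrees with $K$ on a diagonal band of positive width equals $K$ on $\mathcal S_0$.*

Thus the predictability condition in Theorems 1b and 2c of DHHK holds, with no requirement on the weights beyond summability and no smoothness beyond continuity.

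### 3.2 Stability of the completion

To quantify Theorem 1, let
$$\omega_K(\epsilon)=\sup\big\{\|L-K\|_{L_2(\mathcal S_0)}:\ L\in L_2(\mathcal S_0)\text{ symmetric and nonnegative definite},\ \|L-K\|_{L_2(\mathcal S)}\le\epsilon\big\}.$$

**Theorem 2.** *Assume (2.2), and let $\gamma=(\beta-1)/(\beta+2\nu-1)$. As $\epsilon\to0$, both $\omega_K(\epsilon)/\epsilon^\gamma$ and its reciprocal are $O_P(1)$.*

The estimator $\tilde K_p$ of DHHK is a least squares fit of the pilot, on $\mathcal S$ and on the diagonal, by a nonnegative definite tensor series with $p^2$ terms. Suppose that the pilot has error $O_P(n^{-\kappa/2})$ in the norm of that fit, and that $p$ is large enough for the truncation error to be of this order too. Then $\|\tilde K_p-K\|_{L_2(\mathcal S)}=O_P(n^{-\kappa/2})$, and under (2.2) Theorem 2 gives
$$\|\tilde K_p-K\|_{L_2(\mathcal S_0)}=O_P(n^{-\gamma\kappa/2}).$$
The exponent does not depend on $Q$. No better exponent follows from nonnegative definiteness and $L_2$ accuracy on $\mathcal S$ alone, although $\tilde K_p$ might do better with a particular pilot.

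## 4 Theoretical properties of estimators

We call $\epsilon_n$ a *lower rate* on $\mathcal D\subset\mathcal S_0$ if
$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\tilde K}\ P\Big(\int_{\mathcal D}|\tilde K-K|\le c\,\epsilon_n\Big)=0,$$
where the supremum is over all estimators. This is a statement in probability about the $L_1$ loss used by DHHK. It implies that the mean integrated squared error is at least of order $\epsilon_n^2$. Let
$$a_n=n^{-(2\nu-1)/(4\nu)},\qquad b_n=n^{-(2\beta-1)/(4\beta+8\nu-2)}.$$

**Theorem 3.** *Assume (2.1)–(2.4).*

*a) We have*
$$\inf_{\tilde K}E\int_{\mathcal S}(\tilde K-K)^2=O(a_n^2),\qquad \inf_{\tilde K}E\int_{\mathcal S_0}(\tilde K-K)^2=O(a_n^2+b_n^2).$$

*b) The sequence $a_n$ is a lower rate on $\mathcal S$, and $a_n+b_n$ is a lower rate on $\mathcal S_0$.*

The bounds match without logarithmic factors. The upper bound holds for arbitrarily short fragments of fixed length, and the lower bound holds even if only two small corners of $\mathcal S_0$ are unobserved. The length of the fragments therefore affects only the constants.

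**Corollary 1.** *Assume (2.1)–(2.4). The predictability condition of Theorem 2c of DHHK holds almost surely, and there is a pilot with $L_2$ error $O_P(a_n)$ on $\mathcal S$ and on the diagonal. An estimator satisfying $\int_{\mathcal S_0}|\tilde K-K|=O_P(a_n)$ exists if and only if $\beta\ge4\nu^2-2\nu+1/2$.*

The lower rate $b_n$ comes from a result for general loadings. Let $R$ be the covariance of $f$ and $\mathcal H$ its reproducing kernel Hilbert space. Let $(d_M)$ be a bounded sequence such that, for each $M$, some subspace $\mathcal H_M\subset\mathcal H$ of dimension at most $M$ satisfies
$$\sup_{t\in\mathcal I}\operatorname{dist}_{\mathcal H}^2\{R(t,\cdot),\mathcal H_M\}\le d_M .\tag{4.1}$$

**Proposition 1.** *Assume (2.1), (2.3) and (2.4), with $w_r=r^{-\beta}$ and $\beta>1$. Suppose that $\mathcal H$ contains two orthonormal functions whose supports are more than $\delta$ apart. If $M=M(n)\to\infty$ and $nd_M^2=O(M^{2\beta+1})$, then $M^{1/2-\beta}$ is a lower rate on $\mathcal S_0$.*

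This explains why smoothness hurts. To follow a factor from one fragment to the next, we must distinguish its loading from the others. When $d_M$ is small, all loadings are close to one $M$-dimensional space, and many more than $M$ of them cannot be told apart through the noise.

The proof uses an inequality of van Trees type (Gill and Levit, 1995). Rotations have been used in such inequalities by Wahl (2021), for principal subspaces. Our perturbation rotates the fine-scale parts of the loadings and moves one coarse coefficient of each, in such a way that all coarse-scale effects cancel exactly on the band.

**Corollary 2.** *Assume (2.1), (2.3) and (2.4), with $w_r=r^{-\beta}$ and $\beta>1$, and let $f$ be stationary with spectral density $\exp(-|x|^{1/2})$. Almost surely, the curves are infinitely differentiable and the conclusions of Theorem 1 hold. Nevertheless, for every sequence of estimators and every $c>0$,*
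$$n^c\int_{\mathcal S_0}|\tilde K-K|\to\infty\quad\text{in probability}.$$

**Remark 1.** The rates of Theorem 3 are optimal on average over (2.2), and we claim no uniformity over a deterministic class. The lower bounds use the noise in (2.3). They do not cover fragments recorded continuously without error.

## 5 Illustration

The table gives the exponent $e$ in the optimal rate $n^{-e}$ of Theorem 3. For both values of $\beta$, each integration of the loadings improves the rate on $\mathcal S$ and worsens the rate on $\mathcal S_0$.

| $\nu$ | on $\mathcal S$ | on $\mathcal S_0$, $\beta=2$ | on $\mathcal S_0$, $\beta=4$ | threshold for $\beta$ |
|---|---|---|---|---|
| 1 | 1/4 | 3/14 | 1/4 | 5/2 |
| 2 | 3/8 | 3/22 | 7/30 | 25/2 |
| 3 | 5/12 | 1/10 | 7/38 | 61/2 |

## Appendix: proofs

### A.1 Notation

We write $|\cdot|$ for Euclidean and $\ell^2$ norms, $\|\cdot\|$ for $L_2$ and operator norms, and $\|\cdot\|_F$ for Hilbert–Schmidt norms. Positive constants $c,C$ may depend on the model and the design.

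The letter $\Xi$ denotes a nonnegative random variable, changing from place to place, whose moments of each order are bounded uniformly in $n$, $N$ and the test functions involved. By Hölder's inequality, finite sums and products of such variables are of the same kind.

Let $\Gamma=\operatorname{diag}(w_r)$ on $\ell^2$, and put
$$x_t=\big(w_r^{1/2}f_r(t)\big)_{r\ge1},\qquad x(h)=\int h(t)x_t\,dt .$$
Then $K(h,h')=\langle x(h),x(h')\rangle$. By Fernique's theorem and Minkowski's inequality, $\sum_rw_r\|f_r\|_\infty^2\le\Xi$. Hence $t\mapsto x_t$ is continuous, and $\bar K:=\sigma^2+\sup_tK(t,t)\le\Xi$.

The remaining facts concern (2.2). Let $Vh(u)=\int_u^1(t-u)^{\nu-1}h(t)\,dt/(\nu-1)!$. Then
$$x(h)=\Big(w_r^{1/2}\int Vh\,dW_r\Big)_{r\ge1}\sim N(0,\|Vh\|^2\Gamma).\tag{A.1}$$
If $g$ has $\nu$ square-integrable derivatives and $g,\ldots,g^{(\nu-1)}$ vanish at $1$, then $V\{(-1)^\nu g^{(\nu)}\}=g$.

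The map $\varphi\mapsto\varphi^{(\nu)}$ is an isometry from $\mathcal H$ onto $L_2(\mathcal I)$, and it sends $R(t,\cdot)$ to $(t-\cdot)_+^{\nu-1}/(\nu-1)!$. Approximate the latter by piecewise polynomials of degree less than $\nu$ on $\lfloor M/\nu\rfloor$ equal cells. The approximation is exact except on the cell containing $t$. Hence (4.1) holds with
$$d_M=CM^{1-2\nu}.\tag{A.2}$$
On any interval $U$, the eigenvalues of $R$ beyond the $M$th therefore sum to at most $d_M$. So its eigenfunctions $e_k$ form an orthonormal basis of $L_2(U)$ with
$$\|Ve_k\|\le Ck^{-\nu}.\tag{A.3}$$

### A.2 Proof of Theorem 1

It suffices to treat intervals $J$ with rational endpoints. Rescaling the eigenfunctions of $R$ on $J$ with positive eigenvalues gives continuous functions $h_1,h_2,\ldots$ on $J$ such that the $\int h_kf$ are i.i.d. $N(0,1)$. The $x(h_k)$ are then i.i.d. $N(0,\Gamma)$. This law has full support in $\ell^2$, so the sequence is almost surely dense.

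The compact set $\{x_t:t\in\mathcal I\}$ is thus covered by finitely many open balls of radius $\epsilon$ centred at points $x(h_k)$. Take $\ell_t=h_k$ for the first ball containing $x_t$. The prediction variance is $|x_t-x(h_k)|^2\le\epsilon^2$, which proves a).

For b), let $X'$ be a centred process whose covariance agrees with $K$ on a band. Split $\mathcal I$ into intervals so short that the square on any two adjacent ones lies in the band. On each adjacent pair, $x_t\mapsto X'(t)$ extends to a linear isometry defined on all of $\ell^2$. Consecutive isometries agree on the $x_t$ of their common interval, which span a dense subspace. So all these isometries coincide, and $EX'(s)X'(t)=\langle x_s,x_t\rangle$ everywhere. ∎

### A.3 Proof of Theorem 3a

Define $A_j:\mathbb R^N\to\ell^2$ by $A_ja=x(H_ja)$, and put $\Lambda=\Gamma+\rho I$.

**Lemma 1.** *For all $N\ge1$,*
$$|\Lambda^{-1/2}x(h)|^2\le\Xi N\|Vh\|^2,\qquad \Lambda\preceq\Xi\,(A_jA_j^*+\rho I).\tag{A.4}$$
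*If $N^{2\beta+4\nu-1}\le n$, then also $\|\hat G_{jl}-A_j^*A_l\|\le\Xi\rho$ for $|j-l|\le1$.*

*Proof.* For $\lambda>0$ we have $\sum_rw_r/(w_r+\lambda)\le C\lambda^{-1/\beta}$. Taking $\lambda=\rho$, the first bound follows from (A.1) and Minkowski's inequality.

For the second bound we use Corollary 2 of Koltchinskii and Lounici (2017). Let $\hat\Sigma$ be the sample covariance of $N$ i.i.d. $N(0,\Sigma)$ vectors in a separable Hilbert space, with $\|\Sigma\|\le1$. Their result implies that, for $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat\Sigma-\Sigma\|\le C\max(s^{1/2},s),\qquad s=(\operatorname{tr}\Sigma+t)/N .$$

By (A.1), $A_jA_j^*$ is the sample covariance of $N$ i.i.d. $N(0,\Gamma)$ vectors. Multiply them by $(\Gamma+C_0\rho I)^{-1/2}$, so that their covariance has norm at most $1$ and trace at most $CC_0^{-1/\beta}N$. Take $C_0$ large and $t=cN$ with $c$ small. For $N\ge1/c$, with probability at least $1-e^{-cN}$,
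$$\Lambda\preceq\Gamma+C_0\rho I\preceq2(A_jA_j^*+C_0\rho I).$$
Outside this event, and for $N<1/c$, use $\Lambda\preceq2N^\beta\rho I$. The resulting factor has bounded moments of each order.

For the last bound, let $a,b$ be unit vectors. We have $\|H_ja\|^2\le CN^{2\nu-1}$ and $\|H_ja\|_\infty^2\le CN^{2\nu}$. Given the loadings, $a^T\hat G_{jl}b$ is an average of i.i.d. terms with mean $a^TA_j^*A_lb$. For $q\ge2$, their $q$th absolute moment is at most
$$q!\,(C\bar KN^{2\nu-1})^2(C\bar KN^{2\nu})^{q-2}.$$
Apply Bernstein's inequality with $a,b$ in a $1/4$-net of the sphere of size at most $9^N$. For $u\ge5$, with conditional probability at least $1-2\cdot81^Ne^{-uN}$,
$$\|\hat G_{jl}-A_j^*A_l\|\le C\bar K\big\{N^{2\nu-1}(uN/n)^{1/2}+uN^{2\nu+1}/n\big\}\le C\bar Ku\rho .$$
Integrating this tail bound completes the proof. ∎

Let $B_j^\circ=(A_j^*A_j+\rho I)^{-1}$. Since $B_j^\circ A_j^*=A_j^*(A_jA_j^*+\rho I)^{-1}$, we obtain from (A.4)
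$$\|B_j^\circ A_j^*\Lambda^{1/2}\|\le\Xi,\qquad I-A_jB_j^\circ A_j^*=\rho(A_jA_j^*+\rho I)^{-1}\preceq\Xi\rho\Lambda^{-1}.\tag{A.5}$$

**Lemma 2.** *Let $N^{2\beta+4\nu-1}\le n$, $B=B_{ij}$ and $Z=I-A_iBA_j^*$. Then*
$$\|B\|\le\Xi/\rho,\qquad \|BA_j^*\Lambda^{1/2}\|\le\Xi,\qquad \|\Lambda^{1/2}A_iB\|\le\Xi,\qquad \|\Lambda^{1/2}Z\Lambda^{1/2}\|\le\Xi\rho .$$

*Proof.* First let $i=j$, and put $\mathsf E=\hat G_{jj}^+-A_j^*A_j$. Taking the positive part at most doubles the distance to a nonnegative definite matrix, so $\|\mathsf E\|\le\Xi\rho$. Clearly $\|B\|\le1/\rho$. The second bound follows from $B=(I-B\mathsf E)B_j^\circ$ and (A.5), and the third is its adjoint. The fourth follows from
$$Z=(I-A_jB_j^\circ A_j^*)+A_jB\mathsf EB_j^\circ A_j^* .$$

Now suppose the bounds hold for $B=B_{ij}$. Let $B'=B_{j+1,j+1}$, with corresponding operator $Z'$. Write $\hat G_{j,j+1}=A_j^*A_{j+1}+\mathsf E$, where again $\|\mathsf E\|\le\Xi\rho$. Then $B''=B_{i,j+1}$ satisfies
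$$\begin{aligned}
B''&=(BA_j^*)(A_{j+1}B')+B\mathsf EB',\\
B''A_{j+1}^*&=BA_j^*-(BA_j^*)Z'+B\mathsf EB'A_{j+1}^*,\\
A_iB''&=A_{j+1}B'-Z(A_{j+1}B')+A_iB\mathsf EB',\\
I-A_iB''A_{j+1}^*&=Z+Z'-ZZ'-A_iB\mathsf EB'A_{j+1}^* .
\end{aligned}$$
Insert $\Lambda^{1/2}\Lambda^{-1}\Lambda^{1/2}$ between the two factors of $(BA_j^*)(A_{j+1}B')$, $(BA_j^*)Z'$, $Z(A_{j+1}B')$ and $ZZ'$. Since $\|\Lambda^{-1}\|\le1/\rho$, the four identities give the four bounds for $B''$. There are at most $Q$ steps. ∎

**Lemma 3.** *Let $1\le i\le j\le Q$. Let $(h_k)$ and $(h'_k)$ be deterministic sequences supported in $U_i$ and $U_j$ respectively, with*
$$\|h_k\|+\|h_k'\|\le C,\qquad \|Vh_k\|+\|Vh'_k\|\le Ck^{-\nu}.$$
*The array $\{K(h_k,h'_l)\}_{k,l\ge1}$ can be estimated with total mean squared error*

*i) $O(a_n^2)$, if $j\le i+1$;*

*ii) $O(a_n^2+b_n^2)$, if $j\ge i+2$ and each $Vh_l'$ is supported in $U_j$.*

*Proof.* Put $k_n=n^{1/(2\nu)}$, so that $a_n^2=k_n/n=k_n^{1-2\nu}$. If $k\vee l>k_n$, estimate the entry by zero. Since $EK(h_k,h_l')^2\le C(kl)^{-2\nu}$, these entries contribute $O(a_n^2)$.

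For the other entries consider (2.6) with $N=N_{k\vee l}$, where
$$N_l=\Big\lfloor\min\big\{n^{1/(2\beta+4\nu-1)},\ (n/l^{2\nu})^{1/(2\beta+2\nu-1)}\big\}\Big\rfloor\ge1 .$$
Lemma 2 applies to $B=B_{ij'}$, and
$$v:=N^{2\nu-1}/n\le(k\vee l)^{-2\nu}\rho^2 .$$
Write $x=x(h_k)$, $x'=x(h'_l)$, $\hat u=A_i^*x+\eta$ and $\hat u'=A_{j'}^*x'+\eta'$. The error of (2.6) is
$$-\langle x,Zx'\rangle+\eta^TBA_{j'}^*x'+\langle x,A_iB\eta'\rangle+\eta^TB\eta' .\tag{A.6}$$

Given the loadings and the first group, $\eta$ and $\eta'$ are independent and centred, with covariance matrices at most $C\bar K^2vI$. By Lemmas 1 and 2, and because $\|B\|_F^2\le N\|B\|^2$, the last three terms of (A.6) have second moments at most
$$CvNl^{-2\nu},\qquad CvNk^{-2\nu},\qquad Cv^2N\rho^{-2}.$$
Each of these is at most $C(kl)^{-2\nu}N^{1-2\beta}$.

*Case ii).* Here $x$ and $Z$ involve the Brownian motions only to the left of $U_j$, while by (A.1) $x'$ involves only their increments in $U_j$. So $x'$ is independent of $(x,Z)$, and
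$$E\langle x,Zx'\rangle^2=\|Vh_l'\|^2\,E|\Gamma^{1/2}Z^*x|^2\le Cl^{-2\nu}\rho^2E\big\{\Xi\,|\Lambda^{-1/2}x|^2\big\}\le C(kl)^{-2\nu}N^{1-2\beta}.$$
Put $q=(2\beta-1)/(2\beta+2\nu-1)$. The sum of the mean squared errors over $k,l\le k_n$ is at most
$$C\sum_{l\le k_n}l^{-2\nu}N_l^{1-2\beta}\le Cb_n^2+Cn^{-q}\sum_{l\le k_n}l^{-2\nu(1-q)}.$$
If $2\nu(1-q)<1$, the last term is $O(k_n/n)=O(a_n^2)$. Otherwise it is $O(n^{-q}\log n)=O(b_n^2)$.

*Case i).* Without independence we still have $|\langle x,Zx'\rangle|\le\Xi\rho\,|\Lambda^{-1/2}x|\,|\Lambda^{-1/2}x'|$. So (2.6) has mean squared error at most $C(kl)^{-2\nu}N^{2-2\beta}$. The direct estimator (2.5) is also available, with mean squared error at most $C/n$. Use the estimator with the smaller bound.

For all $s>0$ we have $\sum_k\min(n^{-1},sk^{-2\nu})\le Cn^{-1}(ns)^{1/(2\nu)}$. Summing first over the smaller index, the total is therefore at most
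$$Ca_n^2\sum_{l\le k_n}l^{-1}N_l^{-(\beta-1)/\nu}\le Ca_n^2\sum_{l\le k_n}l^{-1}\{n^{-c}+(l/k_n)^c\}\le Ca_n^2 .\qquad∎$$

To estimate $K$ on $U_j\times U_j$, apply Lemma 3i to the basis (A.3) of $L_2(U_j)$ and use Parseval's identity. This gives the bound on $\mathcal S$.

For $\mathcal S_0$, let $(e_k)$ be the basis (A.3) of $L_2(\mathcal I)$. Let $\chi_1,\ldots,\chi_Q$ be a smooth partition of unity on $\mathcal I$, with $\chi_j$ supported in $U_j$. Put
$$h_{jk}=(-1)^\nu(\chi_jVe_k)^{(\nu)} .$$
Then $\sum_jh_{jk}=e_k$, $\|h_{jk}\|\le C$ and $Vh_{jk}=\chi_jVe_k$. Hence $K(e_k,e_l)=\sum_{i,j}K(h_{ik},h_{jl})$. Lemma 3 applies to each of these $Q^2$ arrays, by symmetry of $K$ when $i>j$. Parseval's identity completes the proof. ∎

### A.4 An information inequality

Let $\mathcal F$ be a $\sigma$-field generated by the times and some functions of the loadings. Let $\vartheta$ be a finite-dimensional function of the times and loadings which is standard normal given $\mathcal F$. Suppose that a quantity $\tau$, all the $K(T_{ij},T_{il})$, and the components of a vector field $v$ are polynomials in $\vartheta$ with $\mathcal F$-measurable coefficients. A dot denotes the derivative $v^T\nabla_\vartheta$. Put
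$$\mathcal J=E(\vartheta^Tv-\operatorname{div}v)^2+\frac1{2\sigma^4}\sum_{i\le n}\sum_{j,l\le m}E\dot K(T_{ij},T_{il})^2 .$$

**Lemma 4.** *If $E|\dot\tau|<\infty$, then for every estimator $\hat\tau$ and every $r>0$,*
$$E\,\frac{\dot\tau}{1+(\hat\tau-\tau)^2/r^2}\le\frac{\pi r}{2}\,\mathcal J^{1/2}.$$

*Proof.* Given $\mathcal F$ and $\vartheta$, the vector of all the $Y_{ij}$ is $N(0,\Sigma)$, where $\Sigma\succeq\sigma^2I$ is block diagonal. Its log-likelihood $\ell$ satisfies
$$E(\dot\ell\mid\mathcal F,\vartheta)=0,\qquad E(\dot\ell^2\mid\mathcal F,\vartheta)=\tfrac12\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}\le\|\dot\Sigma\|_F^2/(2\sigma^4).$$
Let $g=\arctan\{(\tau-\hat\tau)/r\}$, and integrate by parts in $\vartheta$ with $\mathcal F$ and the data fixed. The factors multiplying the normal density grow at most polynomially, so there are no boundary terms. We obtain
$$E\dot g=E\{g\,(\vartheta^Tv-\operatorname{div}v-\dot\ell)\}\le(\pi/2)\mathcal J^{1/2},$$
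which is the claim. ∎

### A.5 Proof of Proposition 1

*Step 1: decomposition.* Let $\lambda>0$ be the smallest eigenvalue of the Gram matrix of the functions $1$ and $x^{-\beta}$ in $L_2[1,2]$. Put $N=\lceil32/\lambda\rceil M$, and
$$F=(f_{N+1},\ldots,f_{2N})^T,\qquad D=\operatorname{diag}\{(r/N)^{-\beta}:N<r\le2N\}.$$
Then $2^{-\beta}I\preceq D\preceq I$, and these loadings contribute $N^{-\beta}F(s)^TDF(t)$ to $K(s,t)$.

Let $\varphi_1,\varphi_2$ be the two functions in the statement. Extend them to an orthonormal basis $(\varphi_k)$ of $\mathcal H_M+\operatorname{span}(\varphi_1,\varphi_2)$, which requires at most $M$ further elements. Then
$$F(t)=y\,\varphi_1(t)+z\,\varphi_2(t)+\sum_{k\ge3}g_k\varphi_k(t)+\zeta(t).\tag{A.7}$$
Here $y,z,g_3,\ldots$ are i.i.d. $N(0,I_N)$. The process $\zeta$ is independent of them, and its coordinates are i.i.d. centred Gaussian processes with variance at most $d_M$.

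*Step 2: the perturbation.* Let $P$ be the projection onto the orthogonal complement of $Dy$ and of all the $g_k$ and $Dg_k$. Let $U$ be the $N\times3$ matrix $P[y,z,Dz]$, and define an antisymmetric matrix $\Omega$ by
$$a^T\Omega b=\det\big(U^T[a,z,b]\big),\qquad a,b\in\mathbb R^N .$$
Then
$$\Omega z=\Omega Dy=\Omega g_k=\Omega Dg_k=0,\qquad y^T\Omega Dz=\det(U^TU)=:\Delta\ge0 .\tag{A.8}$$
Expanding the determinant along its middle column gives $\|\Omega\|_F\le C|y||z|^3$.

Let $\tau=K(\varphi_1,\varphi_2)$. Given the times, the vectors $\zeta(T_{ij})$, $\int\varphi_1\zeta$ and $\int\varphi_2\zeta$ are linear combinations, with scalar coefficients, of finitely many i.i.d. $N(0,I_N)$ vectors $\zeta_1,\zeta_2,\ldots$, obtained from them by orthonormalisation. Let $\mathcal F$ be generated by the times, $y$, the $g_k$ and the loadings not in $F$. Take $\vartheta=(z,\zeta_1,\zeta_2,\ldots)$ and the vector field
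$$\dot z=u:=D^{-1}\Omega Dz,\qquad \dot\zeta_l=\Omega\zeta_l .$$
Thus $\dot F(t)=u\varphi_2(t)+\Omega\zeta(t)$. By (A.8),
$$F(s)^TD\dot F(t)=\Delta\varphi_1(s)\varphi_2(t)+\varphi_2(t)\,\zeta(s)^T\Omega Dz-\varphi_2(s)\,\zeta(t)^T\Omega Dz+\zeta(s)^TD\Omega\zeta(t).$$
Add the same expression with $s$ and $t$ exchanged. The middle terms cancel, leaving
$$N^\beta\dot K(s,t)=\Delta\{\varphi_1(s)\varphi_2(t)+\varphi_2(s)\varphi_1(t)\}+\zeta(s)^T(D\Omega-\Omega D)\zeta(t).\tag{A.9}$$

*Step 3: the information.* The first term of (A.9) vanishes when $|s-t|\le\delta$. The matrix $D\Omega-\Omega D$ is symmetric, has trace zero and is independent of $\zeta$. Therefore, for all $s,t$,
$$E\{\zeta(s)^T(D\Omega-\Omega D)\zeta(t)\}^2\le2d_M^2\,E\|D\Omega-\Omega D\|_F^2\le CN^4d_M^2 .\tag{A.10}$$

The $\zeta_l$ contribute nothing to $\vartheta^Tv-\operatorname{div}v$, since $\zeta_l^T\Omega\zeta_l=\operatorname{tr}\Omega=0$. Given $\mathcal F$, the components of $u$ are polynomials of degree at most four in $z$, so their Hermite expansions give $E\|\nabla_zu\|_F^2\le4E|u|^2$. By Gaussian integration by parts,
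$$E(z^Tu-\operatorname{div}_zu)^2=E|u|^2+E\operatorname{tr}\{(\nabla_zu)^2\}\le5E|u|^2\le CN^5 .$$
Together with the assumption on $M$, this gives
$$\mathcal J\le C(N^5+nN^{4-2\beta}d_M^2)\le CN^5 .$$

*Step 4: the size of $\Delta$.* Let $G=[Dy,y,z,Dz]$. By the law of large numbers, $G^TG/N$ converges in probability to a block diagonal matrix with smallest eigenvalue $\lambda$.

Let $\Pi$ be the projection onto the span of the $g_k$ and $Dg_k$. It is independent of $G$ and has rank at most $2M$. Given $\Pi$, the squared norm of each column of $\Pi G$ has mean at most $2M$ and variance at most $4M$. So
$$\|\Pi G\|_F^2\le8M+o_P(N)\le\lambda N/4+o_P(N).$$
With probability tending to one, therefore, $G^T(I-\Pi)G\succeq(\lambda N/2)I$. The matrix $U^TU$ is the Schur complement of the first diagonal entry of this matrix, so it satisfies the same bound. Hence
$$P\{\Delta\ge(\lambda N/2)^3\}\to1 .$$

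*Step 5: conclusion.* By (A.9) and (A.10), $N^\beta\dot\tau$ equals $\|\varphi_1\|^2\|\varphi_2\|^2\Delta$ plus a remainder with absolute mean $O(N^2)$. Since $\Delta\ge0$, Lemma 4 gives
$$cN^3\,P\big\{|\hat\tau-\tau|\le r,\ \Delta\ge(\lambda N/2)^3\big\}\le CrN^{\beta+5/2}+CN^2 .$$
Thus, uniformly over estimators,
$$P(|\hat\tau-\tau|\le r)\le CrN^{\beta-1/2}+o(1).$$
Apply this to $\hat\tau=\tilde K(\varphi_1,\varphi_2)$, and note that $|\hat\tau-\tau|\le C\int_{\mathcal S_0}|\tilde K-K|$. ∎

### A.6 Proof of Theorem 3b

Under (2.2), smooth functions with disjoint compact supports in $(0,1)$ belong to $\mathcal H$ and are orthogonal there. Since $\delta<1$, Proposition 1 applies, with (A.2) and $M=\lceil n^{1/(2\beta+4\nu-1)}\rceil$. So $b_n$ is a lower rate on $\mathcal S_0$. It remains to show that $a_n$ is a lower rate on $J_0\times J_1\subset\mathcal S$.

Let $M=\lceil n^{1/(2\nu)}\rceil$ now. Let $\psi_1,\ldots,\psi_M$ be normalised copies of $\psi$ on $M$ equal cells of $J_1$, so that $\|\psi_l\|_{\mathcal H}^2\le CM^{2\nu}\le Cn$. Put
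$$\tau_l=K(1_{J_0},\psi_l),\qquad \alpha=\int_{J_0}f_1 .$$
The variable $\alpha$ is normal and nondegenerate.

Fix $l$ and write $f_1=\vartheta\psi_l/\|\psi_l\|_{\mathcal H}+f_1^\perp$, with $\vartheta\sim N(0,1)$ independent of $f_1^\perp$. Let $\mathcal F$ be generated by the times, $f_1^\perp$ and the other loadings. Then $\alpha$ is $\mathcal F$-measurable. For the field $v=\alpha\|\psi_l\|_{\mathcal H}$ we have
$$\dot K(s,t)=\alpha\{\psi_l(s)f_1(t)+f_1(s)\psi_l(t)\},\qquad \dot\tau_l=\alpha^2 .$$
The times have bounded densities, so $\mathcal J\le Cn$. Lemma 4 gives
$$E\big[\alpha^2\,1\{|\hat\tau_l-\tau_l|\le\epsilon n^{-1/2}\}\big]\le C\epsilon .$$
Separating the event $\{|\alpha|\le\epsilon^{1/3}\}$, we get $P(|\hat\tau_l-\tau_l|\le\epsilon n^{-1/2})\le C\epsilon^{1/3}$.

Take $\hat\tau_l=\tilde K(1_{J_0},\psi_l)$. By Markov's inequality, with probability at least $1-2C\epsilon^{1/3}$, at least half of the $M$ errors exceed $\epsilon n^{-1/2}$. The $\psi_l$ have disjoint supports and $\|\psi_l\|_\infty\le CM^{1/2}$. On that event, therefore,
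$$\int_{J_0\times J_1}|\tilde K-K|\ge cM^{-1/2}\sum_l|\hat\tau_l-\tau_l|\ge c\epsilon(M/n)^{1/2}\ge c\epsilon a_n .\qquad∎$$

### A.7 Proof of Theorem 2

Take $N$ of order $\epsilon^{-1/(\beta+2\nu-1)}$. Then both $N^{1-\beta}$ and $N^{2\nu}\epsilon$ are of order $\epsilon^\gamma$.

*Upper bound.* Let $\mathsf X$ be the operator $h\mapsto x(h)$, so that $K=\mathsf X^*\mathsf X$. As in Lemma 1,
$$\|\Lambda^{-1/2}\mathsf X\|_F^2=\sum_r\frac{w_r}{w_r+\rho}\|f_r\|^2\le\Xi N .$$
The operator $P_k=H_kB_k^\circ A_k^*\mathsf X$ has range in $L_2(J_k)$. By (A.5),
$$\|P_k\|^2\le\Xi N^{2\nu},\qquad \|\mathsf X(I-P_k)\|_F^2=\|\rho(A_kA_k^*+\rho I)^{-1}\mathsf X\|_F^2\le\Xi N^{1-\beta}.\tag{A.11}$$

Let $L$ be admissible in the definition of $\omega_K(\epsilon)$, and fix $i,j$ with $j\ge i+2$. Let $\Phi_i$ and $\Psi_j$ be multiplication by $1_{J_i}$ and $1_{J_j}$. For $i<k<j$ put $\Phi_k=P_k\Phi_i$ and $\Psi_k=P_k\Psi_j$. Writing $[\Phi,\Psi]=\Phi^*(L-K)\Psi$, we have the identity
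$$[\Phi_i,\Psi_j]=\sum_{k=i+1}^j[\Phi_{k-1},\Psi_k]-\sum_{k=i+1}^{j-1}[\Phi_k,\Psi_k]+\sum_{i<k<l\le j}[\Phi_{k-1}-\Phi_k,\ \Psi_l-\Psi_{l-1}],$$
as is seen by summing the last term over $l$. The first two sums involve $L-K$ only on $\mathcal S$, so their Hilbert–Schmidt norms are at most $\Xi N^{2\nu}\epsilon$.

Let $Z$ be any of the increments in the last sum. Its range consists of functions supported in two adjacent intervals. By (A.11),
$$\|Z^*KZ\|_F\le\|\mathsf XZ\|_F^2\le\Xi N^{1-\beta},\qquad \|Z^*LZ\|_F\le\Xi(N^{1-\beta}+N^{2\nu}\epsilon).$$
For any nonnegative definite $L$, Hölder's inequality for Schatten norms gives
$$\|Z^*LZ'\|_F^2\le\|Z^*LZ\|_F\,\|Z'^*LZ'\|_F .$$
Applying this to $L$ and to $K$ bounds the last sum by $\Xi\epsilon^\gamma$. Hence $\|L-K\|_{L_2(J_i\times J_j)}\le\Xi\epsilon^\gamma$, where $\Xi$ does not depend on $L$. Summing over $i,j$ gives $\omega_K(\epsilon)\le\Xi\epsilon^\gamma$.

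*Lower bound.* Use the decomposition (A.7), with $N=\lceil32/\lambda\rceil M$ and with smooth $\varphi_1,\varphi_2$ as in section A.6. Let $e$ be the normalised projection of $y+z$ onto the orthogonal complement of the $g_k$. Then $\phi=e^TF$ equals $\phi_1+\phi_2+\phi_0$, where
$$\phi_1=(e^Ty)\varphi_1,\qquad \phi_2=(e^Tz)\varphi_2,\qquad \phi_0=e^T\zeta .$$
The complement has dimension at least $N/2$, so $e^Ty$ and $e^Tz$ both exceed $cN^{1/2}$ with probability tending to one. Also $E\|\phi_0\|^2\le CN^{1-2\nu}$.

Write $g^{\otimes2}=g\otimes g$. Since $D\succeq2^{-\beta}ee^T$, the kernel
$$L=K+(2N)^{-\beta}\big\{(\phi_1+\phi_0)^{\otimes2}+(\phi_2+\phi_0)^{\otimes2}-\phi^{\otimes2}\big\}$$
is a continuous covariance function. It satisfies
$$L-K=(2N)^{-\beta}\big(\phi_0^{\otimes2}-\phi_1\otimes\phi_2-\phi_2\otimes\phi_1\big).$$
The last two terms vanish on $\mathcal S$, so $\|L-K\|_{L_2(\mathcal S)}=O_P(\epsilon)$. On the other hand, $\|L-K\|_{L_2(\mathcal S_0)}\ge cN^{1-\beta}$ with probability tending to one.

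Let $t=\min\{1,\epsilon/\|L-K\|_{L_2(\mathcal S)}\}$. Then $1/t=O_P(1)$, and $K+t(L-K)$ is admissible. Hence $\epsilon^\gamma/\omega_K(\epsilon)=O_P(1)$. ∎

### A.8 Proofs of the corollaries

*Corollary 1.* We have $b_n=O(a_n)$ exactly when $2\beta-1\ge4\nu(2\nu-1)$. In view of Theorems 1 and 3, it remains to construct the pilot on the diagonal, which is a null subset of $\mathcal S$.

The derivative of order $\nu-1$ of $f^2$ has mean square increments at most $C|s-t|$. By Taylor's formula and Minkowski's inequality, the projection of $t\mapsto K(t,t)$ onto piecewise polynomials of degree less than $\nu$ on $M$ equal cells has mean integrated squared error $O(M^{1-2\nu})$.

Estimate each coefficient of this projection in an orthonormal basis by an average, as in (2.5), using $Y_{i1}^2-\sigma^2$ and the density of $T_{i1}$. That density is bounded below by (2.4), so the total variance is $O(M/n)$. Taking $M=\lceil n^{1/(2\nu)}\rceil$ gives mean integrated squared error $O(a_n^2)$. ∎

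*Corollary 2.* All spectral moments are finite. So $f$ has infinitely differentiable paths, and $t\mapsto R(t,\cdot)$ is infinitely differentiable as a map into $\mathcal H$. Taylor expansion on equal cells shows that, for each $a>0$, (4.1) holds with $d_M=O(M^{-a})$.

The space $\mathcal H$ contains the restriction to $\mathcal I$ of every function $\varphi$ whose Fourier transform satisfies $\int|\hat\varphi(x)|^2\exp(|x|^{1/2})\,dx<\infty$. This includes the compactly supported Gevrey functions of order $3/2$, whose transforms are $O\{\exp(-c|x|^{2/3})\}$. Every interval supports an infinite-dimensional space of these functions. Hence Theorem 1 applies, and $\mathcal H$ contains two orthonormal functions with supports more than $\delta$ apart.

Proposition 1 now applies with $M=\lceil n^\eta\rceil$, for every $\eta>0$. Every negative power of $n$ is therefore a lower rate on $\mathcal S_0$, which proves the claim. ∎
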